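\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1:}}
\allowdisplaybreaks

\begin{document}
\title{Heterogeneous Demand-Private Coded Caching: A Short Proof for Two Users and Two Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eswar and Ravi showed that eight linear inequalities describe the
memory--rate trade-off of demand-private coded caching with two users and
two files, for arbitrary file and cache sizes. We give a short,
self-contained proof of their theorem under zero-error decoding and the
usual convention that overheads negligible against the file sizes are
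ignored. A change of variables turns the inequalities into the block
lengths of a code and a single memory-sharing weight. Achievability then
follows from one XOR identity, used twice with the roles of cache and
broadcast exchanged. No virtual users, decoding tables, enumeration of
vertices or partition of the memory plane are needed. The converse is a
condensed form of the known entropy argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the coded caching problem of Maddah-Ali and Niesen~\cite{MN}, a server
holding $N$ files fills the caches of $K$ users before their demands are
known, and later serves all demands with one broadcast. The scheme is
\emph{demand-private} if no user learns anything about what the others have
requested~\cite{WC,Kamath}. For equal file sizes and equal caches, Kamath,
Ravi and Dey~\cite{KRD} determined the optimal trade-off for $N=K=2$, using
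four-user codes of Tian~\cite{Tian}. Further exact results in the
homogeneous setting appear in~\cite{GRKDK,LLK,XCCX}.

With unequal files and caches, the case $N=K=2$ was solved without privacy
by Chang, Peleato and Wang~\cite{CPW}, and with privacy by Eswar and
Ravi~\cite{ER}. The proof in~\cite{ER} is the only earlier proof of the
latter result that we know of, and most of it concerns achievability. It
reduces the problem to a non-private one with four virtual users, lists the
fourteen vertices of a polytope, and verifies four codes for each virtual
user and each demand pattern. It then shows that eight polygons tile the
set of cache sizes and applies memory sharing on each polygon.

In this paper, we prove the same theorem without these steps. We assign to
each user a \emph{gain}, the number of bits by which its cache and the
broadcast together fall short of the library. Four of the eight
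inequalities say that three blocks, whose lengths are gains, fit inside the
smaller file. The other four say that the rate lies between the rates of
two codes built on these blocks. Both codes are decoded by the same
identity, for both users and all demands at once.

Several ingredients are borrowed. Masking each demand with a key follows
Kamath~\cite{Kamath}. Our identity is a two-server private information
retrieval (PIR) scheme~\cite{CGKS} that retrieves two symbols by
downloading three, a cost known from~\cite{SJ}. Gholami \emph{et
al.}~\cite{GWSJC} built private caching schemes from two-server PIR, and
Aravind \emph{et al.}~\cite{AST} observed that caches and transmissions can
be interchanged in the homogeneous $N=K=2$ problem. Our two codes
interpolate between the corner points attained in~\cite{Tian,WC,KRD,ER}, and
our converse rearranges the arguments of~\cite{KRD,ER}. What we add is the
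parametrization by gains and the two codes that realize all admissible
integer gains directly.

Section~\ref{sec:model} gives the model, Section~\ref{sec:results} the
statements and Section~\ref{sec:proofs} the proofs.
Section~\ref{sec:discussion} relates the codes to the corner points
of~\cite{ER}.

\section{System Model and Problem Formulation}
\label{sec:model}

The files $W_0=A$ and $W_1=B$ are uniform binary strings of lengths $F_0$
and $F_1$, and we put $F=F_0+F_1$. User $k\in\{0,1\}$ shares a
finite-valued key $S_k$ with the server and has a demand $D_k\in\{0,1\}$,
which takes both values with positive probability. The variables
$A,B,S_0,S_1,D_0,D_1$ are mutually independent. We write $D=(D_0,D_1)$ and
$\bar k=1-k$.

In the placement phase, user $k$ receives
\[
Z_k=\bigl(C_k(S_k,A,B),\,S_k\bigr).
\]
In the delivery phase, the server broadcasts a function $X$ of the files,
keys and demands. A \emph{private scheme} satisfies, for $k=0,1$,
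\begin{align}
H(W_{D_k}\mid Z_k,D_k,X)&=0, \label{eq:dec}\\
I(D_{\bar k};Z_k,D_k,X)&=0. \label{eq:priv}
\end{align}
It has \emph{size} $(M_0,M_1,R)$ if $Z_k$ takes at most $2^{M_k}$ values and
$X$ takes at most $2^R$ values. A nonnegative triple $(M_0,M_1,R)$ is
\emph{achievable} if, along some sequence $\ell\to\infty$, there are private
schemes for file lengths $(\ell F_0,\ell F_1)$ of size
$\ell(M_0,M_1,R)+o(\ell)$.

\begin{remark}
This definition makes explicit the accounting used in the proofs
of~\cite{ER}. The schemes there ignore one key bit per user, two header
bits and divisibility, while the converse uses $H(Z_k)\le M_k$. Long keys
must be counted: a free one-time pad of $F_0$ bits at user~$0$ would attain
$(0,F,F_0)$, which violates (DP1) below when $F_1>0$.
\end{remark}

\section{Results}
\label{sec:results}

\subsection{A Construction with Prescribed Gains}

\begin{definition}[Masked scheme]
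A \emph{masked scheme} is one that satisfies \eqref{eq:dec}, whose keys are
uniform bits, and whose broadcast is $X=(J_0,J_1,Y)$, where
$J_k=S_k\oplus D_k$ and $Y$ is a function of $(A,B,J_0,J_1)$. We denote the
length of $Y$ by $r$ and the length of $C_k(S_k,A,B)$ by $m_k$.
\end{definition}

Every masked scheme is private. Indeed, $(Z_k,D_k,X)$ is a function of
$(A,B,S_k,D_k,J_{\bar k})$, and this tuple is independent of $D_{\bar k}$
because $S_{\bar k}$ is an independent uniform bit.

\begin{theorem}
\label{thm:codes}
Let $g_0\ge g_1\ge0$ be integers with
\begin{equation}
2g_0+g_1\le\min\{F_0,F_1\}. \label{eq:fit}
\end{equation}
For each $r\in\{F-2g_0,\,g_0\}$, there is a masked scheme with this value
of $r$ and with $m_k=F-r-g_k$ for $k=0,1$.
\end{theorem}

\subsection{Exact Characterization for $N=K=2$}

The following is the main theorem of~\cite{ER}, together with a
finite-length form. We keep the labels used there. In each line, the first
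label refers to $k=0$ and the second to $k=1$.

\begin{theorem}
\label{thm:main}
Let $F_0\ge F_1$. A nonnegative triple $(M_0,M_1,R)$ is achievable if and
only if, for $k=0,1$,
\begin{align}
R+2M_k&\ge F_0+F_1, \tag{DP1, DP2}\\
3R+2M_k+M_{\bar k}&\ge 3F_0+2F_1, \tag{DP3, DP4}\\
2R+2M_k&\ge 2F_0+F_1, \tag{DP5, DP6}\\
2R+M_k&\ge F_0+F_1. \tag{DP7, DP8}
\end{align}
More precisely, for the file lengths $(F_0,F_1)$ themselves:
\begin{enumerate}
\item[(a)] if the inequalities hold, there is a private scheme of size
$(M_0+6,M_1+6,R+4)$;
\item[(b)] if a private scheme has $H(Z_k)\le M_k$ for both $k$ and
$H(X\mid D=d)\le R$ for all $d$, the inequalities hold.
\end{enumerate}
\end{theorem}

The inequalities are homogeneous, so the equivalence follows by applying
(a) and (b) to the lengths $(\ell F_0,\ell F_1)$ and letting
$\ell\to\infty$. The case $F_1\ge F_0$ follows by renaming the files.

\section{Proofs of Theorems~\ref{thm:codes} and~\ref{thm:main}}
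\label{sec:proofs}

\subsection{Achievability}

Both codes rest on the following identity.

\begin{lemma}
\label{lem:xor}
For binary strings $a,a',b,b'$ of a common length and bits $s,t$, let
\begin{gather*}
P_s=a\oplus(1\oplus s)a',\qquad Q_s=b\oplus sb',\\
T_t=a\oplus b\oplus t(a'\oplus b').
\end{gather*}
Then
\begin{equation}
P_s\oplus Q_s\oplus T_t=
\begin{cases}a'&\text{if } s=t,\\ b'&\text{if } s\ne t.\end{cases}
\label{eq:xor}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The sum equals $(1\oplus s\oplus t)a'\oplus(s\oplus t)b'$.
\end{IEEEproof}

We will take $(s,t)$ to be $(J_k,S_k)$ in the first code and $(S_k,J_k)$ in
the second. Either way $s\oplus t=D_k$, so \eqref{eq:xor} selects a block of
the requested file. Using \eqref{eq:fit}, split the files as
\[
A=(A_*,A_0,A_1,A_\rem),\quad B=(B_*,B_0,B_1,B_\rem),
\]
where the first three blocks of each file have lengths $g_0,g_0,g_1$.
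Blocks may be empty.

\subsubsection{Scheme with $r=F-2g_0$}
Form $P^k_s,Q^k_s,T^k_t$ as in Lemma~\ref{lem:xor}, with $a=A_k$ and
$b=B_k$, and with $a'$ and $b'$ the first $g_k$ bits of $A_*$ and $B_*$.

\step{Caching}
User $k$ stores $T^k_{S_k}$ and the last $g_0-g_k$ bits of each of $A_*$ and
$B_*$. Thus $m_k=2g_0-g_k$.

\step{Delivery}
The server sends $P^k_{J_k}$ and $Q^k_{J_k}$ for both $k$, together with
$A_\rem$ and $B_\rem$. These have the same lengths as the blocks other than
$A_*$ and $B_*$, so $r=F-2g_0$.

\step{Decodability}
If $D_k=0$, then \eqref{eq:xor} gives user $k$ the first $g_k$ bits of
$A_*$, and its cache holds the rest. Knowing $A_*$, it obtains $A_0$ and
$A_1$ from $P^0_{J_0}$ and $P^1_{J_1}$, and it has received $A_\rem$. If
$D_k=1$, the same argument applies with $B,Q$ in place of $A,P$.

\subsubsection{Scheme with $r=g_0$}
Inside sums, extend $A_1$ and $B_1$ to length $g_0$ by trailing zeros. Now
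form $P^k_s,Q^k_s,T^k_t$ from $(a,a',b,b')=(A_*,A_k,B_*,B_k)$.

\step{Caching}
User $k$ stores $P^k_{S_k}$, the first $g_k$ bits of $Q^k_{S_k}$, and the
blocks $A_{\bar k},B_{\bar k},A_\rem,B_\rem$. Thus
\[
m_k=g_0+g_k+(F-2g_0-2g_k)=F-g_0-g_k.
\]

\step{Delivery}
The server sends the $g_0$ bits
\[
Y=A_*\oplus B_*\oplus J_0(A_0\oplus B_0)\oplus J_1(A_1\oplus B_1).
\]

\step{Decodability}
User $k$ cancels $J_{\bar k}(A_{\bar k}\oplus B_{\bar k})$ from $Y$ and is
left with $T^k_{J_k}$. By \eqref{eq:xor}, the string
\[
U=P^k_{S_k}\oplus Q^k_{S_k}\oplus T^k_{J_k}
\]
is $A_k$ if $D_k=0$ and $B_k$ if $D_k=1$. The user can compute the first
$g_k$ bits of $U$, and the others are zero. It therefore knows $U$, and
hence all of $Q^k_{S_k}$. It now obtains $A_*$ from $P^k_{S_k}$ if $D_k=0$,
and $B_*$ from $Q^k_{S_k}$ if $D_k=1$. The remaining blocks are in its
cache. This proves Theorem~\ref{thm:codes}.

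\subsubsection{Memory Sharing between the Two Schemes}
Suppose that (DP1)--(DP8) hold. By symmetry, let $M_0\le M_1$. We may assume
$R\le F$, since otherwise the server can send both files. Define the gains
\[
g_k=\max\{0,\;F-R-M_k\},
\]
so that $g_0\ge g_1\ge0$. We claim that
\begin{equation}
2g_0+g_1\le F_1,\qquad g_0\le R\le F-2g_0. \label{eq:gains}
\end{equation}
This is clear if $g_0=0$. If $g_0>0$, the first inequality is (DP3) when
$g_1>0$ and (DP5) when $g_1=0$. The lower and upper bounds on $R$ are (DP7)
and (DP1), respectively.

By \eqref{eq:gains}, there is $\lambda\in[0,1]$ with
\[
R=\lambda(F-2g_0)+(1-\lambda)g_0.
\]
Apply the first scheme to the first $\lfloor\lambda F_j\rfloor$ bits of each
file $W_j$, with gains $\lfloor\lambda g_k\rfloor$. Apply the second scheme
to the remaining $\lceil(1-\lambda)F_j\rceil$ bits, with gains
$\lfloor(1-\lambda)g_k\rfloor$. Condition \eqref{eq:fit} holds for both
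parts, because its left side is an integer that is at most $\lambda F_1$ and
$(1-\lambda)F_1$, respectively. Use the same keys in both parts. The
combination is then a masked scheme, and so it is private.

Without rounding, its lengths would be $r=R$ and $m_k=F-R-g_k\le M_k$,
because both schemes satisfy the linear relation in
Theorem~\ref{thm:codes}. Each rounding changes a quantity by less than one,
so the actual lengths satisfy
\begin{align*}
r&\le\bigl[\lambda(F-2g_0)+2\bigr]+(1-\lambda)g_0=R+2,\\
m_k&\le\bigl[\lambda(2g_0-g_k)+1\bigr]\\
&\qquad+\bigl[(1-\lambda)(F-g_0-g_k)+4\bigr]\\
&=F-R-g_k+5\le M_k+5.
\end{align*}
Adding the key bit and the two bits $J_0,J_1$ proves
Theorem~\ref{thm:main}(a).

\subsection{Proof of Converse}

Fix a scheme as in Theorem~\ref{thm:main}(b). By symmetry between the
users, it suffices to prove the four bounds with $k=0$. A subscript $d$ on
$H$ or $I$ denotes conditioning on $D=d$. Placement does not involve the
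demands, so the law of $(A,B,Z_0,Z_1)$ is the same for all $d$. Privacy
enters through the following observation from~\cite{KRD}, whose proof we
include.

\begin{lemma}
\label{lem:law}
The law of $(X,Z_k,W_j)$ given $D=d$ is the same for the two demand vectors
$d$ with $d_k=j$.
\end{lemma}
\begin{IEEEproof}
Given $D_k=j$, the pair $(X,Z_k)$ is independent of $D_{\bar k}$ by
\eqref{eq:priv}, and $W_j$ is a function of this pair by \eqref{eq:dec}.
\end{IEEEproof}

\subsubsection{Proof of (DP1) and (DP7)}
Under demand $(j,j)$, user~$0$ decodes $W_j$, so $F_j=I_{jj}(W_j;X,Z_0)$.
The chain rule, in its two orders, gives
\begin{align*}
F_j&\le I_{jj}(W_j;X)+M_0=I_{01}(W_j;X)+M_0,\\
F_j&\le I(W_j;Z_0)+R,
\end{align*}
where the equality is Lemma~\ref{lem:law} with $k=j$. Since the files are
independent, also given $D$, any $V$ satisfies
$I_d(A;V)+I_d(B;V)\le I_d(A,B;V)\le H_d(V)$. Summing each line over $j$
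therefore gives $F\le R+2M_0$ and $F\le M_0+2R$.

\subsubsection{Proof of (DP3) and (DP5)}
Write $h_d(\cdot)=H_d(\,\cdot\mid A)$ and $h=h_{00}$. Under demand $(0,0)$
both users decode $A$, so
\begin{equation}
h(X,Z_k)=H_{00}(X,Z_k)-F_0\le R+M_k-F_0. \label{eq:up}
\end{equation}
The file $B$ is decoded by user~$0$ under $(1,0)$ and by user~$1$ under
$(0,1)$, and $h_d(B)=F_1$. Hence
\begin{align}
F_1&\le h_{10}(X)+h_{10}(Z_0)=h(X)+h(Z_0), \label{eq:low1}\\
F_1&\le h_{01}(X,Z_0)+h_{01}(Z_1\mid Z_0)\notag\\
&=h(X,Z_0)+h(Z_1\mid Z_0). \label{eq:low2}
\end{align}
Here the terms containing $X$ are transferred to demand $(0,0)$ by
Lemma~\ref{lem:law} with $j=0$, taking $k=1$ in \eqref{eq:low1} and $k=0$ in
\eqref{eq:low2}. The other terms do not depend on the demand.

From \eqref{eq:low1} and \eqref{eq:up},
\[
F_1\le 2h(X,Z_0)\le 2(R+M_0-F_0),
\]
which is (DP5). Adding \eqref{eq:low1} and \eqref{eq:low2}, and then using
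submodularity and \eqref{eq:up},
\begin{align*}
2F_1&\le h(X,Z_0)+h(X)+h(X,Z_0,Z_1)\\
&\le 2h(X,Z_0)+h(X,Z_1)\\
&\le 3R+2M_0+M_1-3F_0,
\end{align*}
which is (DP3). This proves Theorem~\ref{thm:main}(b).

\section{Discussion}
\label{sec:discussion}

The four non-trivial corner points of~\cite{ER} arise from two choices of
gains in Theorem~\ref{thm:codes}. For $(g_0,g_1)=(F_1/3,F_1/3)$, the first
and second schemes give the points called $V_2$ and $V_5$ there. For
$(g_0,g_1)=(F_1/2,0)$, they give $V_3$ and $V_4$. The proof does not need
these points, because \eqref{eq:gains} reads the block lengths off the
target triple. Unequal file sizes affect only the remainders $A_\rem$ and
$B_\rem$, which the first scheme broadcasts and the second caches.

Finally, Theorem~\ref{thm:main} also describes the average rate when the
length of the broadcast may depend on the demands, as noted in~\cite{ER}. By
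Lemma~\ref{lem:law}, $X$ has the same law under all four demand vectors.
Its entropy is thus at most the shortest of the four lengths, and part~(b)
applies with $R$ equal to their weighted average.

\end{document}
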